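\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ha}{\hat{\bm{a}}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Optimal Policy Recovery for\\
Potentially Optimal Joint Actions Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorized value functions let cooperating agents act independently, but fitting
them by least squares can select a suboptimal joint action. Potentially Optimal
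Joint Actions Weighting (POW), due to Huang et al., fits only the joint actions
chosen by a recognition module. Its main theorem states that, at convergence, the
greedy joint action is optimal and the recognized set equals the optimal set. The
original proof computes the recognition module in three lemmas and then splits the
weighted loss four ways. We give a proof of a few lines that uses neither step. It
rests on one observation: on the recognized set, a constant fits the target better
than any nonconstant function that peaks at the current greedy action. The proof
also covers additive factorization and nonuniform sampling. Convergence here means,
as in the original proofs, that the losses cannot be reduced further. A $2\times2$
game shows that the theorem cannot be strengthened to say that every run reaches
such a state.
\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), agents are often trained
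together and deployed separately. VDN \citep{vdn}, QMIX \citep{qmix} and QPLEX
\citep{qplex} support this by building a joint value $Q_{tot}$ from individual
utilities, so that each agent can maximize its own utility. When the true value
$Q^*$ has no such representation, its best approximation may peak at the wrong
joint action.

WQMIX \citep{wqmix} corrects this by weighting the regression in favor of good
joint actions. POW \citep{pow} chooses the weights with a second regression. A
recognition module $Q_r$ is fitted to $Q^*$ under the constraint that it peaks at
the current greedy action $\ha$. Then $Q_{tot}$ is trained only on the set $A_r$
where $Q_r$ is maximal, up to a small tolerance. The main result of \citet{pow},
their Theorem~2, says that this process converges with $\ha$ optimal and with $A_r$
equal to the set of optimal joint actions. To our knowledge, theirs is the only
proof in the literature. It derives a formula for $Q_r$, bounds the maximum of
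$Q_r$ from both sides, and matches the two losses term by term.

We argue directly. Since $Q_r$ is constant on $A_r$, and $Q_{tot}$ is free to be
constant, a converged $Q_{tot}$ fits $Q^*$ on $A_r$ at least as well as $Q_r$ does.
If the two differed there, mixing a little of $Q_{tot}$ into $Q_r$ would improve
$Q_r$, by strict convexity. So $Q_{tot}$ is constant on $A_r$. But $A_r$ contains
both $\ha$ and every optimal joint action, and $\ha$ is the only maximizer of
$Q_{tot}$. Hence $\ha$ is optimal.

This paper contributes the following:
\begin{itemize}
\item We prove both theorems of \citet{pow} from one elementary lemma, including
the loss-decreasing update to an optimal action with which their proof ends.
\item We weaken the assumptions. For optimality at convergence, the factorization
need only represent constants, so VDN is covered. Any positive sampling weights are
allowed. For QMIX and QPLEX the maximizer need not be unique.
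\item We show that exact alternating training can cycle, and give a condition under
which it reaches the optimum in logarithmically many rounds.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We use the idealized setting of the proofs in \citet{pow}, in which each joint
history is fitted separately. We fix a history and omit it from the notation. The
joint action space $\cA=\cA_1\times\dots\times\cA_n$ is finite, the target
$Q^*:\cA\to\mathbb{R}$ is arbitrary, and agent $i$ has a utility
$Q_i:\cA_i\to\mathbb{R}$. Put
\[
M=\max Q^*,\qquad A_{tgm}=\argmax Q^*,\qquad A_{igm}=\prod_{i=1}^n\argmax Q_i .
\]
Fix sampling weights $\mu(\ba)>0$; the original proofs take $\mu\equiv1$. The loss
of $f:\cA\to\mathbb{R}$ on $B\subseteq\cA$ is
\[
\cL_B(f)=\sum_{\ba\in B}\mu(\ba)\big(f(\ba)-Q^*(\ba)\big)^2 .
\]
A real number also denotes the corresponding constant function, and $\ind_{\bb}$ is
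the indicator of the joint action $\bb$.

\paragraph{Individual--global--max (IGM).}
Call $f$ \emph{admissible on $B$} if
\begin{equation}\label{eq:adm}
f(\ba)\le f(\ha)\qquad\text{for all }\ba\in B\text{ and }\ha\in A_{igm},
\end{equation}
and \emph{admissible} if this holds for $B=\cA$. The IGM principle \citep{qtran}
implies that $Q_{tot}$ is admissible, and this is all we use of it. In particular,
if $Q_{tot}$ has a unique maximal joint action $\ha$, then $A_{igm}=\{\ha\}$.

\paragraph{Expressiveness of $Q_{tot}$.}
The original proof takes for granted that the factorization can represent the
\emph{spikes} $c+d\,\ind_{\bb}$ with $d>0$. Tabular QMIX and QPLEX can do so, but
VDN in general cannot. We assume only that it represents constants, as all three
do. Approximating constants arbitrarily well is also enough, because we compare
with them only through a strict inequality. This includes every class that contains
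the spikes.

\section{Method}

This section states the results. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{Architecture Overview}

The recognition module of POW has the form
\[
Q_r(\ba)=V+\sum_{i=1}^n\lambda_i(\ba)\big(Q_i(a_i)-\max Q_i\big),
\qquad\lambda_i(\ba)\ge0,
\]
and is trained with the utilities held fixed. The functions of this form are
exactly the admissible ones. Indeed, the sum vanishes on $A_{igm}$. At any other
joint action some bracket is negative, so the sum can take any nonpositive value
there.

As in the original proofs, a network has \emph{converged} when its loss cannot be
reduced. Thus a converged $Q_r$ minimizes $\cL_{\cA}$ over the admissible
functions. These form a closed convex set, so the minimizer exists, is unique, and
depends on the utilities only through $A_{igm}$. We write $m=\max Q_r$.

\subsection{Recognition of Potentially Optimal Joint Actions}

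\begin{definition}[Recognized set]
For a tolerance $C\ge0$, let $A_r=\{\ba\in\cA: Q_r(\ba)\ge m-C\}$.
\end{definition}

Since $Q_r=m$ on $A_{igm}$, we always have $A_{igm}\subseteq A_r$.

\begin{theorem}[Containment; Theorem 1 of \citealp{pow}]\label{thm:one}
If $Q_r$ has converged, then $A_{tgm}\subseteq A_r$ for every $C\ge0$.
\end{theorem}

\citet{pow} require the tolerance to be small without quantifying this. As
$A_{igm}$ and $\ba$ vary, the converged gaps $m-Q_r(\ba)$ take finitely many
values. We call $C$ \emph{small} if it lies below all the positive ones. This holds
for $C=0$ and for all sufficiently small $C>0$, and it gives
\begin{equation}\label{eq:flat}
A_r=\{\ba\in\cA:Q_r(\ba)=m\}.
\end{equation}
The original proof relies on \eqref{eq:flat} too, and some bound on $C$ is
necessary (Appendix~\ref{app:relation}).

\subsection{Recognition-Guided Weighting}

POW gives weight $1$ to $A_r$ and weight $\alpha$ to its complement. Its theorem
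concerns $\alpha=0$, where the loss of $Q_{tot}$ is $\cL_{A_r}$. Thus $Q_{tot}$ has
converged if no representable function has smaller $\cL_{A_r}$, where $A_r$ is
computed from the current utilities and held fixed.

\begin{theorem}[Weighted training; Theorem 2 of \citealp{pow}]\label{thm:two}
Let $\alpha=0$, let $C$ be small, and let $Q_r$ have converged. Suppose that
$Q_{tot}$ satisfies IGM and has a unique maximal joint action $\ha$.
\begin{enumerate}
\item[(a)] If $\ha\in A_{tgm}$, then $Q_r=Q^*$ and $A_r=A_{tgm}$.
\item[(b)] If $\ha\notin A_{tgm}$, then $m<M$ and, for every $\ba^*\in A_{tgm}$,
\begin{equation}\label{eq:chain}
\cL_{A_r}\big(m+(M-m)\ind_{\ba^*}\big)\;<\;\cL_{A_r}(m)\;<\;\cL_{A_r}(Q_{tot}).
\end{equation}
\end{enumerate}
Consequently, if $Q_{tot}$ has converged, then $\ha\in A_{tgm}$ and $A_r=A_{tgm}$.
\end{theorem}

This is the form of the theorem in the appendix of \citet{pow}. The form in their
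main text assumes $A_r\subseteq A_{tgm}$, and follows at once from $\ha\in A_r$.

The target was arbitrary, so the theorem also applies to the unrestricted critic
$\hat Q^*$ from which POW bootstraps. This yields the sequential statement.

\begin{corollary}[Optimal policy recovery]\label{cor:policy}
Consider a finite, fully observed problem with reward $r$, transition kernel $P$
and discount $\gamma\in(0,1)$. Let $\ha(s)$ be the greedy joint action at state
$s$. Suppose that $\hat Q^*$ equals the mean of its training target,
\[
\hat Q^*(s,\ba)=r(s,\ba)+\gamma\sum_{s'}P(s'\mid s,\ba)\,\hat Q^*(s',\ha(s')).
\]
Suppose also that at each $s$, with target $\hat Q^*(s,\cdot)$, the hypotheses of
Theorem~\ref{thm:two} hold and $Q_{tot}$ has converged. Then $\hat Q^*$ is the
optimal action value function and $s\mapsto\ha(s)$ is an optimal policy.
\end{corollary}

\subsection{Iterative Weighted Training}

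When spikes are representable, Theorem~\ref{thm:two} also gives a route to a
converged state, the same route as in \citet{pow}. From a suboptimal $\ha$, the
spike in \eqref{eq:chain} lowers the loss and makes $\ba^*$ greedy. By part (a),
the next recognized set is $A_{tgm}$. If the optimum is unique, the spike now has
zero loss, so training has converged. If there are several optima,
$M+\epsilon\ind_{\ba^*}$ keeps $\ba^*$ greedy and has loss $\mu(\ba^*)\epsilon^2$,
which is minimal up to the tie-breaking term. Appendix~\ref{app:ties} treats exact
ties.

An optimizer need not take this route. By an \emph{exact round} we mean computing
the converged $Q_r$ and then replacing $Q_{tot}$ by a minimizer of $\cL_{A_r}$.
Such a round makes progress provided that the new greedy action was recognized.

\begin{proposition}[Progress of an exact round]\label{prop:half}
Let $\mu\equiv1$ and let $C$ be small. Suppose that $Q_{tot}$ has unique maximal
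joint actions $\ha$ before an exact round and $\bb$ after it. If $\bb$ lies in the
set $A_r$ used in that round, then
\[
M-Q^*(\bb)\le\tfrac12\big(M-Q^*(\ha)\big).
\]
\end{proposition}

For nonconstant $Q^*$, let $R=M-\min Q^*$ and let $\Delta$ be the gap between its
two largest distinct values. After $\lfloor\log_2(R/\Delta)\rfloor+1$ consecutive
such rounds, the greedy action is optimal.

\section{A Matrix Game}\label{sec:game}

The original theorem could be read as also asserting that every run of training
reaches a converged state. That assertion is false. Take two agents with actions
$A$ and $B$, let $\mu\equiv1$ and $0\le C<7/3$, and start from $\ha=(A,A)$. The
payoff, the converged recognition module and the next fit are
\[
Q^*=\begin{pmatrix}0&4\\3&0\end{pmatrix},\qquad
Q_r=\begin{pmatrix}7/3&7/3\\7/3&0\end{pmatrix},\qquad
Q_{tot}=\begin{pmatrix}0&4\\3&7\end{pmatrix}.
\]
To check $Q_r$, expand the square. Every admissible $f$ satisfies
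\[
\cL_{\cA}(f)-\cL_{\cA}(Q_r)=\sum_{\ba}\big(f(\ba)-Q_r(\ba)\big)^2
+\tfrac{10}{3}(f_{AA}-f_{AB})+\tfrac43(f_{AA}-f_{BA})\ge0 .
\]
So $A_r$ omits only $(B,B)$. The displayed $Q_{tot}$ is additive and has zero loss
on $A_r$. Hence every VDN or QMIX minimizer agrees with $Q^*$ there. Monotonic
mixing then forces $Q_i(B)>Q_i(A)$ for both agents, and the new greedy action is
$(B,B)$.

The same computation from $(B,B)$ gives the additive fit
$\big(\begin{smallmatrix}7&4\\3&0\end{smallmatrix}\big)$ and leads back to $(A,A)$.
Exact rounds therefore alternate forever between the two worst joint actions,
whichever minimizers are chosen. Both additive fits have a unique maximizer, so the
uniqueness assumption does not exclude this cycle. It also shows that
Proposition~\ref{prop:half} needs its hypothesis $\bb\in A_r$.

Small steps give no unconditional guarantee either. Replace the payoff $3$ by $4$,
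and train tabular VDN by full gradient steps from $Q_1=Q_2$, with $Q_r$ converged
at each step. The unique $Q_r$, the set $A_r$ and the gradient are symmetric in the
two agents, so $Q_1=Q_2$ persists. A unique greedy action then always lies on the
diagonal and has payoff $0$.

\section{Related Work}

\paragraph{Weighted value decomposition.}
The algorithm and the claims of Theorems~\ref{thm:one} and~\ref{thm:two} are due to
\citet{pow}. So are the idea of comparing the two losses and the spike in
\eqref{eq:chain}. Treating weighted training as an exact projection goes back to
\citet{wqmix}. The Bellman argument for Corollary~\ref{cor:policy} appears in both
papers.

\paragraph{Stable greedy actions.}
\citet{gvr} describe the possible limits of value decomposition as self-transition
nodes of the greedy action, and \citet{mrvf} develop the related notion of a stable
point. In that language, Theorem~\ref{thm:two} rules out suboptimal stable points
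for POW. \citet{mrvf} also design a different algorithm around strict improvement
from round to round. Proposition~\ref{prop:half} is a statement of that kind.

\paragraph{Order-restricted regression.}
When $A_{igm}$ is a single point, fitting $Q_r$ is isotonic regression for the
simple tree order \citep{rwd}. Our lemma is the standard fact that inactive
constraints can be removed from a convex program; see \citet{boyd} for background.
Its consequence \eqref{eq:key} is a form of the classical fact that an isotonic
regression is optimal on each of its level sets. Our contribution is the
observation that these facts suffice for POW.

\paragraph{Miscoordination games.}
The game in Section~\ref{sec:game} is a variant of the XOR game, which \citet{fu}
use to show the limits of value decomposition and of shared parameters.
\citet{harl} use a similar game to show that individually improving updates can be
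jointly harmful.

\section{Conclusions and Limitations}

The guarantee of POW follows from strict convexity and from the fact that $Q_r$ is
constant on the recognized set. No formula for $Q_r$ is needed.

Like the original analysis, ours assumes exact targets, positive weight on every
joint action, and a separate fit at each history. It does not address sampling
error or the coupling of histories through partial observations and shared
parameters. The theorem identifies the states at which training can stop. Whether a
given run stops depends on further conditions, of which
Proposition~\ref{prop:half} gives one.

\appendix

\section{Relationship to the Original Proof}\label{app:relation}

\paragraph{Steps removed.}
\citet{pow} first show, by cases, that $Q_r=\min(m,Q^*)$ outside $A_{igm}$ (their
Lemma~1), and deduce $m\le M$ (Lemma~2). They then bound $m$ strictly from both
sides by splitting the loss and studying each part as a function of $m$ (Lemma~3).
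For the main theorem they divide the joint actions into four classes, bound the
loss of $Q_{tot}$ from below, identify this bound with the loss of $Q_r$, and
approach it by an $\epsilon$-perturbation. We use none of these steps. They are
replaced by Lemma~\ref{lem:main} below, applied once to a truncation and once to a
splice of two functions.

\paragraph{The tolerance.}
The original proof treats the constant $m$, perturbed at $\ha$, as attaining the
loss of $Q_r$. This requires \eqref{eq:flat}: at a recognized action with $Q_r<m$,
the module $Q_r$ is exact and the constant is not. The theorem itself also needs a
bound on $C$ that depends on $Q^*$. At an optimal greedy action $Q_r=Q^*$, so
$A_r=A_{tgm}$ fails once $C\ge\Delta$.

\paragraph{The final step.}
Both proofs show that, at a suboptimal $\ha$, a spike at $\ba^*$ has lower loss
than $Q_{tot}$. \citet{pow} conclude from this that training moves toward
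$A_{tgm}$. The spike need not minimize the loss, however, and in
Section~\ref{sec:game} every minimizer points elsewhere.

\section{Proof of Theorems}\label{app:proofs}

\subsection{Lemma 1}

\begin{lemma}\label{lem:main}
Let $Q_r$ have converged. If $g$ is admissible on $A_r$ and
$\cL_{\cA}(g)\le\cL_{\cA}(Q_r)$, then $g=Q_r$.
\end{lemma}

\begin{proof}
For small $t\in(0,1)$, the function $g_t=(1-t)Q_r+tg$ is admissible. Indeed, the
inequalities \eqref{eq:adm} with $\ba\in A_r$ hold for both $Q_r$ and $g$, and the
finitely many others hold strictly for $Q_r$. If $g\ne Q_r$, strict convexity gives
$\cL_{\cA}(g_t)<\cL_{\cA}(Q_r)$, which contradicts convergence.
\end{proof}

\subsection{Theorem 1 (Containment)}

\begin{proof}
Suppose $\ba^*\in A_{tgm}\setminus A_r$. Let $g(\ba^*)=M$, and let $g=\min(Q_r,M)$
elsewhere. Then $g$ is admissible on $A_r$, since truncation preserves order. It is
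nowhere farther from $Q^*$ than $Q_r$ is, since $Q^*\le M=Q^*(\ba^*)$. By
Lemma~\ref{lem:main}, $Q_r=g$. So $Q_r$ is maximal at $\ba^*$, which contradicts
$\ba^*\notin A_r$.
\end{proof}

\subsection{Theorem 2 (Weighted Training)}

\begin{proof}
(a) Here $Q^*$ is itself admissible, so $Q_r=Q^*$. Then \eqref{eq:flat} gives
$A_r=A_{tgm}$.

(b) Given an admissible $f$, let $g$ equal $f$ on $A_r$ and $Q_r$ elsewhere. Then
$g$ is admissible on $A_r$, and \eqref{eq:flat} gives
$\cL_{\cA}(g)-\cL_{\cA}(Q_r)=\cL_{A_r}(f)-\cL_{A_r}(m)$. By Lemma~\ref{lem:main},
\begin{equation}\label{eq:key}
\cL_{A_r}(m)<\cL_{A_r}(f)\qquad\text{unless $f=m$ on all of $A_r$.}
\end{equation}
The set $A_r$ contains $\ha$, and it contains $\ba^*$ by Theorem~\ref{thm:one}.
Since $Q_{tot}(\ha)>Q_{tot}(\ba^*)$, taking $f=Q_{tot}$ gives
$\cL_{A_r}(m)<\cL_{A_r}(Q_{tot})$. So $Q_{tot}$ has not converged. Together with
(a), this already proves the final assertion of the theorem.

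It remains to treat the spike. Taking $f$ constant in \eqref{eq:key} shows that $m$
is the best constant fit on $A_r$, that is, the $\mu$-weighted mean of $Q^*$ there.
Since $Q^*(\ha)<M$, we get $m<M$. Raising the value at $\ba^*$ from $m$ to $M$
lowers the loss by $\mu(\ba^*)(M-m)^2>0$.
\end{proof}

\subsection{Corollary 1 (Optimal Policy Recovery)}

\begin{proof}
Theorem~\ref{thm:two} gives $\hat Q^*(s',\ha(s'))=\max_{\ba}\hat Q^*(s',\ba)$ at
every $s'$. So $\hat Q^*$ solves the Bellman optimality equation. In a finite
discounted problem, the optimal action value function is the only solution, and any
policy greedy for it is optimal \citep[Section~6.2]{puterman}.
\end{proof}

\subsection{Proposition 1 (Progress of an Exact Round)}

\begin{proof}
If $\ha\in A_{tgm}$, then $\bb\in A_r=A_{tgm}$ and both sides vanish. Let
$\ha\notin A_{tgm}$. Then $\bb\ne\ha$, since otherwise the new $Q_{tot}$ would have
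converged, contrary to Theorem~\ref{thm:two}.

Every $\ba\in A_r\setminus\{\ha\}$ has $Q^*(\ba)\ge m$. Otherwise, lowering
$Q_r(\ba)$ to $Q^*(\ba)$ would preserve admissibility and reduce the loss. As shown
above, $m$ is the mean of $Q^*$ on $A_r$, and $A_r\setminus\{\ha\}$ contains an
optimal action. Hence
\[
m-Q^*(\ha)=\sum_{\ba\in A_r\setminus\{\ha\}}\big(Q^*(\ba)-m\big)\ge M-m .
\]
It follows that $Q^*(\bb)\ge m\ge\frac12\big(M+Q^*(\ha)\big)$.
\end{proof}

\subsection{Remark on Ties}\label{app:ties}

Drop the uniqueness assumption from Theorem~\ref{thm:two}. Let case (a) be
$A_{igm}\subseteq A_{tgm}$, and in case (b) choose any
$\ha\in A_{igm}\setminus A_{tgm}$. The proof of (a) and of the first inequality in
\eqref{eq:chain} is unchanged, and \eqref{eq:key} still gives the second inequality
with $\le$ in place of $<$. So if spikes are representable, as in QMIX and QPLEX,
every converged state satisfies
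\[
A_{igm}\subseteq A_r=A_{tgm}.
\]
The margin $\mu(\ba^*)(M-m)^2$ takes only finitely many positive values. The same
conclusion therefore holds whenever the loss of $Q_{tot}$ is sufficiently close to
its infimum, which covers tie-breaking by a small $\epsilon$.

For VDN, uniqueness cannot be dropped. In the game
$\big(\begin{smallmatrix}0&4\\4&0\end{smallmatrix}\big)$ with $\mu\equiv1$, take
$Q_1=Q_2\equiv1$. Then $A_{igm}=A_r=\cA$. The constant $Q_{tot}=2$ is the best
additive fit, because its residuals sum to zero in each row and column. This state
has converged, yet $A_r\ne A_{tgm}$.

\end{document}
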